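# The Compact Genetic Algorithm Scales Gracefully on All Monotone Functions under Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recombination is thought to protect evolutionary search against noise. Friedrich, Kötzing, Krejca and Sutton confirmed this for the Compact Genetic Algorithm (cGA) on one function, OneMax, and one kind of noise, Gaussian. We extend their theorem to every strictly monotone function and every distribution of additive posterior noise, with no assumption on moments, symmetry or shape. Suppose that turning a zero into a one gains between $1$ and $L$, and let $m=\sqrt{n\min\{n,L\}}$. Let $q(r)$ be the probability that two noise values differ by less than $r$. We prove that a population size $K$ of order $m\log n/q(m)$ suffices, and that the cGA then finds the optimum in $O(K\int_1^m dr/q(r))$ iterations, even if the function changes adversarially over time. In this model both bounds are tight up to constant factors, for all $L$ and all noise distributions with $m/q(m)\le\exp(n^{1/3})$. Under noise of variance $\sigma^2$, every function with gains at least $1$ is optimized with $O((n^2+\sigma^2)\log^2 n)$ evaluations. We also prove graceful scaling on a class that contains LeadingOnes.

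## 1 Introduction

Search heuristics are often applied when the objective can only be measured or simulated. The user then knows little about the function and little about the errors in its evaluation. A guarantee of robustness is therefore most useful if it assumes little about either.

**Recombination and the compact GA.** The cGA [12] models a freely recombining population of size $K$ by its allele frequencies. Its behavior without noise has been studied in detail. Droste [7] proved that $O(Kn)$ iterations suffice on linear functions if $K$ is large enough, and that BinVal requires this many. For the variant with frequency margins, Sudholt and Witt [18] proved a bound of $O(K\sqrt n)$ on OneMax once $K\ge C\sqrt n\log n$. More recent work treats Dynamic BinVal [9] and LeadingOnes [2].

**Noisy search.** Friedrich, Kötzing, Krejca and Sutton [10] say that an algorithm *scales gracefully* if, suitably tuned, it needs a number of evaluations polynomial in $n$ and the noise intensity. Their main theorem concerns OneMax with additive noise $\mathcal N(0,\sigma^2)$. It states that for $K=\omega(\sigma^2\sqrt n\log n)$ the cGA finds the optimum in $O(K\sigma^2\sqrt n\log Kn)$ iterations with high probability. The resulting guarantee is slightly above $n\sigma^4\log^2n$.

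Zheng and Doerr [20] obtained essentially this guarantee without knowledge of $\sigma$. In experiments they also observed good behavior on other noisy functions, including LeadingOnes.

Other algorithms have been analyzed on OneMax with Gaussian noise [3, 14, 16]. Among them, the voting algorithm of Rowe and Aishwaryaprajna [17] needs only $O((n+\sigma^2)\log n)$ evaluations. An ant colony optimizer with fitness-proportional updates scales gracefully on linear functions, also for certain non-Gaussian distributions [11]. For arbitrary monotone functions under arbitrary posterior noise, the only general bounds we know are the exponential ones of Doerr [4] for $(1+1)$-type algorithms.

**Our results on graceful scaling.** Suppose that every flip from zero to one gains between $1$ and $L\le\infty$. For independent noise values $Z,Z'$ put

$$
q(r)=\Pr(|Z-Z'|<r),\qquad m=\sqrt{n\min\{n,L\}},\qquad \tau=\frac m{q(m)},\qquad \Gamma=\int_1^m\frac{dr}{q(r)}. \tag{1}
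$$

Our main result (Theorem 10) is that the cGA finds the optimum within $O(K\Gamma)$ iterations, except with probability $(n+1)e^{-\Omega(K/\tau)}$. The function may be chosen anew before each iteration, as in the dynamic monotone model of Kaufmann et al. [13].

Theorem 4 gives matching lower bounds. A population size of order $\tau\log n$ is necessary, and so are order $K\Gamma$ iterations. For $L=1$ the hard instance is OneMax itself. For larger $L$ it is a linear function with changing weights. The worst-case optimization time with the best $K$ is thus $\Theta(\tau\Gamma\log n)$ (Corollary 11). The table lists some cases.

| Gains | Noise | Worst-case time with the best $K$ |
|---|---|---|
| at least $1$ | Gaussian or Cauchy, scale $\sigma$ | $\Theta((n+\sigma)(n+\sigma\log n)\log n)$ |
| in $[1,L]$, $L\le n$ | Gaussian or Cauchy, scale $\sigma$ | $\Theta((\sqrt{nL}+\sigma)(\sqrt{nL}+\sigma\log n)\log n)$ |
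| in $[1,L]$, $L\le n$ | zero with probability $\varepsilon$, otherwise widely spread | $\Theta(nL\varepsilon^{-4}\log n)$ |

Once $\sigma^2\ge\sqrt n$, our bound for all monotone functions is smaller than the bound of [10] for OneMax. Restarts remove the need to know $L$ or the noise (Corollary 12). We also allow gains of zero, provided that every non-optimal point has a flip gaining at least $1$ (Theorem 13).

**Main idea.** The analysis in [10] uses the event that two offspring have equal fitness outside a given position. For general monotone functions this event can be exponentially unlikely. We replace it by a trade-off (Lemma 8). If the noisy fitness of an offspring is concentrated, then every single frequency receives a signal. If it is much more spread out than the noise alone, then an isoperimetric inequality forces the sum of the frequencies to grow quickly. Since that sum is bounded, this cannot last long enough for a neglected frequency to be lost.

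## 2 Preliminaries

We assume $n\ge2$. All implicit constants are absolute, and $K$, $L$ and the noise distribution may depend on $n$. We write w.h.p. for "with probability $1-o(1)$", and we set $\operatorname{sgn}0=0$ and $a_+=\max\{a,0\}$.

For $x\in\{0,1\}^n$, let $x^{i\to b}$ be $x$ with position $i$ set to $b$, and let $\partial_if(x)=f(x^{i\to1})-f(x^{i\to0})$.

**Definition 1.** For $L\in[1,\infty]$, the class $\mathcal M_L$ consists of all $f\colon\{0,1\}^n\to\mathbb R$ with $1\le\partial_if(x)\le L$ for all $i$ and $x$. The class $\mathcal U$ consists of all nondecreasing $f$ such that every $x\ne1^n$ has a position $i$ with $x_i=0$ and $\partial_if(x)\ge1$.

Up to an additive constant, $\mathcal M_1$ contains only OneMax. Every strictly monotone function lies in $\mathcal M_\infty$ if fitness and noise are measured in units of its smallest gain. The class $\mathcal U$ contains $\mathcal M_\infty$ and LeadingOnes.

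Evaluating $x$ returns $f(x)+Z$, where $Z$ is a fresh sample from a fixed but arbitrary distribution on $\mathbb R$. The function $q$ of (1) is positive and nondecreasing. For a real random variable $W$ with independent copy $W'$, we use the smoothed collision probability
$$
\kappa_r(W)=\mathrm E\,(1-|W-W'|/r)_+ .
$$

**Lemma 2.** Let $r>0$.

(a) $\kappa_r(W)\le\Pr(|W-W'|<r)\le \mathrm E\operatorname{sgn}(r+W-W')$.

(b) If $k$ is a positive integer and $I$ is an interval of length at most $kr$, then $\Pr(W-W'\in I)\le2k\,\kappa_r(W)$.

(c) $\kappa_r(W)$ is a convex function of the distribution of $W$.

(d) If $r\ge1$, $U$ is independent of $Z$, and $\Pr(|U-\mu|\le r)\ge1/2$ for some $\mu$, then $\kappa_1(U+Z)\ge q(r)/(56r)$.

*Proof.* By symmetry, $\mathrm E\operatorname{sgn}(r+W-W')=\Pr(-r<W-W'\le r)$, which gives (a).

Let $F(s)=\Pr(s\le W<s+r)$. By Fubini's theorem, for every real $a$,
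$$
\mathrm E\,(1-|W-W'-a|/r)_+=\frac1r\int F(s)F(s-a)\,ds .
$$
Taking $a=0$ gives (c). By Cauchy–Schwarz, the right side is at most $\kappa_r(W)$ for all $a$. Hence $\Pr(|W-W'-a|\le r/2)\le2\kappa_r(W)$, and (b) follows by covering $I$.

For (d), put $W=U+Z$. Then $q(r)/4\le\Pr(|W-W'|\le3r)\le2\lceil6r\rceil\kappa_1(W)\le14r\kappa_1(W)$. ∎

Parts (a) and (b) give $q(r')\le2\lceil 2r'/r\rceil q(r)$, and so
$$
\frac r{q(r)}\le6\,\frac{r'}{q(r')}\qquad\text{for }0<r\le r'. \tag{2}
$$

We need the quantities of (1) at every distance from the optimum. For $u\ge1$ define
$$
\rho(u)=\sqrt{u\min\{u,L\}},\qquad \tau(u)=\frac{\rho(u)}{q(\rho(u))},\qquad \psi(u)=\frac{\tau(u)}u,
$$
and let $\psi(u)=\tau(1)$ for $0\le u<1$. Thus $m=\rho(n)$ and $\tau=\tau(n)\ge\sqrt n$. By (2), $\tau(u)\le6\tau(u')$ whenever $u\le u'$. The function $\psi$ is nonincreasing, because
$$
\frac u{\tau(u)}=q(\rho(u))\max\{1,\rho(u)/L\}\qquad\text{for }u\ge1. \tag{3}
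$$
Finally, (2) and the substitution $r=\rho(u)$ give
$$
\tfrac16\tau(1)\ln m\le\Gamma\le6\tau\ln n,\qquad \Gamma\le\int_1^n\psi(u)\,du\le2\Gamma. \tag{4}
$$

### 2.1 Algorithms

We study the cGA without frequency margins, as in [10]. The population size $K$ is a positive even integer, so the frequencies stay in $\{0,1/K,\dots,1\}$. The values $0$ and $1$ are absorbing.

> **Algorithm 1: The compact GA.** Start with $p=(1/2,\dots,1/2)$ and repeat:
> 1. Sample $x,y\in\{0,1\}^n$ with independent bits, where $\Pr(x_i=1)=\Pr(y_i=1)=p_i$.
> 2. Obtain the noisy values $W=f(x)+Z$ and $W'=f(y)+Z'$.
> 3. Let $d=x-y$ if $W\ge W'$, and $d=y-x$ otherwise.
> 4. Replace $p$ by $p+d/K$.

The two offspring are exchangeable, so breaking ties by a fair coin would give $d$ the same distribution.

An *objective in* a class of functions is a rule that selects $f$ from the class before each iteration, possibly at random and depending on the past. A fixed function is a special case. The optimization time $T$ is the number of the first iteration that samples $1^n$. Each iteration costs two evaluations.

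For the current state we write
$$
v_i=p_i(1-p_i),\qquad V=\sum_iv_i,\qquad X=\sum_i(1-p_i),\qquad \delta_i=\mathrm E\,d_i,\qquad\Delta=\sum_i\delta_i .
$$
Expectations over a single iteration are conditional on the past. A subscript $t$ denotes the value after $t$ iterations. Note that $V\le X$ and $1-X\le\Pr(x=1^n)\le e^{-X}$.

## 3 Results

We first construct an objective on which the cGA needs a population of order $\tau\log n$ and order $K\Gamma$ iterations. We then show that no objective in $\mathcal M_L$ is harder. The two parts can be read independently.

### 3.1 Lower Bounds

The *hard objective* is a linear function with random weights, in the spirit of Lengler and Schaller [15]. Given the current state, let $u=\max\{V,1\}$, and let $\ell=2^J$ be the largest power of two not exceeding $\min\{u,L\}$. We use $f(x)=\sum_iw_ix_i$, where the $w_i$ are independent copies of a variable $w$ with
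$$
\Pr(w=2^j)=\tfrac14(\ell\,2^j)^{-1/2}\qquad(1\le j\le J),
$$
and $w=1$ otherwise. Summing geometric series gives $\Pr(w=1)\ge1/4$ and $\mathrm Ew\le2$. This is an objective in $\mathcal M_L$, and for $L=1$ it is OneMax. In this subsection, expectations include the choice of the weights.

The weights are small on average, but they spread the fitness smoothly over a range of order $\rho(u)$. As a result, each position has little effect on selection. We show this by the Fourier approach to concentration functions (cf. Esseen [8]).

**Lemma 3.** There is a constant $C_1$ with the following property on the hard objective. If $S\subseteq[n]$ satisfies $\sum_{i\in S}v_i\le u/2$, then for $z\in\{-1,0,1\}^S$,
$$
\Pr(d_S=z)=(1+\epsilon(z))\Pr(x_S-y_S=z),
$$
where $\epsilon(0)=0$ and $|\epsilon(z)-\epsilon(z')|\le C_1\|z-z'\|_1/\tau(u)$. Moreover,
$$
0\le\delta_i\le\frac{2C_1v_i}{\tau(u)}\qquad\text{and}\qquad\Delta\le\frac{2C_1}{\psi(X)} .
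$$

*Proof.* Let $U=\sum_{j\notin S}w_j(x_j-y_j)$. By symmetry, the first formula holds with
$$
\epsilon(z)=\mathrm E\operatorname{sgn}\Big(\sum_{i\in S}w_iz_i+U+Z-Z'\Big).
$$
Given the weights, $U+Z-Z'$ is a difference of two independent, identically distributed variables. Changing $z_i$ by one alters the sign only if this difference lies in a certain interval of length $w_i$. Since $w_i$ is independent of the weights outside $S$, Lemma 2(b) bounds the change of $\epsilon$ by $4\,\mathrm E(w_i)\,\bar\kappa\le8\bar\kappa$, where
$$
\bar\kappa=\mathrm E\,(1-|U+Z-Z'|)_+=\int_{-\infty}^\infty\chi(\theta)\,|\mathrm Ee^{\mathrm i\theta Z}|^2\,\frac{1-\cos\theta}{\pi\theta^2}\,d\theta \tag{5}
$$
and $\chi$ is the characteristic function of $U$. We have to show $\bar\kappa=O(1/\tau(u))$.

Put $r=\sqrt{u\ell}$, so that $r\ge1$ and $\rho(u)/\sqrt2\le r\le\rho(u)$. We claim that
$$
\chi(\theta)=O\big(1/(1+r^2\theta^2)\big)\qquad\text{for }|\theta|\le\pi. \tag{6}
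$$
If $V<1$, then $r=1$ and this is trivial. Otherwise $\sum_{j\notin S}v_j\ge u/2$, and
$$
0\le\chi(\theta)=\prod_{j\notin S}\big(1-2v_j\mathrm E(1-\cos w\theta)\big)\le\exp\big(-u\,\mathrm E(1-\cos w\theta)\big).
$$
If $\ell|\theta|\le\pi$, we use $1-\cos s\ge s^2/5$ for $|s|\le\pi$. The value $w=\ell$ then contributes at least $r^2\theta^2/20$ to $u\,\mathrm E(1-\cos w\theta)$. If $\ell|\theta|>\pi$, choose $0\le j<J$ with $\pi/2<2^j|\theta|\le\pi$. The value $w=2^j$ contributes at least
$$
\tfrac14u\ell^{-1/2}(|\theta|/\pi)^{1/2}\ge\tfrac18|r\theta|^{1/2},
$$
where we used $u\ge\ell$. This proves (6).

Now let $a=1-1/r$. Let $U^*$ be an integer variable, independent of the noise, with
$$
\Pr(U^*=k)=\frac{1-a}{1+a}\,a^{|k|}\le \frac1r e^{-|k|/r}.
$$
Its characteristic function is
$$
\chi^*(\theta)=\frac{(1-a)^2}{(1-a)^2+2a(1-\cos\theta)}\ge\frac1{1+r^2\theta^2}.
$$
Both $\chi$ and $\chi^*$ have period $2\pi$, so $\chi=O(\chi^*)$ on all of $\mathbb R$. The other factors in (5) are nonnegative. Hence we may replace $U$ by $U^*$ at the cost of a constant factor.

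For any real $s$, at most two integers $k$ satisfy $|k+s|<1$, and they have $|k|\ge|s|-1$. Together with Lemma 2(b), this gives
$$
\mathrm E\,(1-|U^*+Z-Z'|)_+\le\frac{2e}r\,\mathrm Ee^{-|Z-Z'|/r}\le\frac{2e}r\sum_{j\ge0}e^{-j}\cdot4\kappa_r(Z)=O\Big(\frac{q(r)}r\Big).
$$
Thus $\bar\kappa=O(1/\tau(u))$.

The set $S=\{i\}$ is always admissible, and it gives $\delta_i=2v_i\epsilon(1)\in[0,2C_1v_i/\tau(u)]$. Summing over $i$ yields $\Delta\le2C_1/\psi(V)\le2C_1/\psi(X)$. ∎

**Theorem 4.** There are constants $c_1,c_2>0$ such that the following holds on the hard objective, for every $L$ and every noise distribution with $\tau\le\exp(n^{1/3})$.

(a) If $K\le c_1\tau\ln n$, then w.h.p. the cGA never samples the optimum.

(b) If $K>c_1\tau\ln n$, then w.h.p. $T\ge\min\{c_2K\Gamma,\ e^{\sqrt n/5}\}$.

*Proof of (a).* It suffices to show that some frequency reaches $0$ before the optimum is sampled.

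*Case $K\le\sqrt{\ln n}$.* Let $I_t$ be the set of positions whose frequency decreased in each of the first $t$ iterations. Suppose that $t<K/2$ and $|I_t|\ge\sqrt n$. Every $i\in I_t$ has $v_i\ge1/(2K)$. By Chernoff's bound, except with probability $2e^{-\sqrt n/(16K)}$, each of the patterns $(x_i,y_i)=(0,1)$ and $(1,0)$ occurs at least $|I_t|/(4K)$ times in $I_t$. Then neither offspring is optimal, and $|I_{t+1}|\ge|I_t|/(4K)$ whichever of them wins. Since $(4K)^{K/2}\le\sqrt n$ for large $n$, w.h.p. $I_{K/2}\neq\emptyset$ and the optimum has not been sampled.

*Case $K>\sqrt{\ln n}$.* Put
$$
\beta=8C_1/\tau,\qquad A=\min\{K,\tfrac14\ln n\},\qquad k=\lfloor n^{1/4}\rfloor .
$$
Then $A\to\infty$ and $k\beta\to0$. For a small enough $c_1$ and large $n$, we also have $A\ge1100\beta K$. Let $t^*$ be the first time at which $V_t<n/8$ or some frequency is $0$. Before $t^*$ we have $\tau(u)\ge\tau/8$.

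We apply Lemma 3 with $S=[k]$. The function $\epsilon$ has Lipschitz constant at most $\beta$, so $|\epsilon|\le k\beta\le1/3$. Let $\epsilon_i(z_1,\dots,z_i)$ be the average of $\epsilon$ over the remaining coordinates under the distribution of $x_S-y_S$. Then
$$
\Pr(d_i=z_i\mid d_1=z_1,\dots,d_{i-1}=z_{i-1})=\Pr(x_i-y_i=z_i)\,\frac{1+\epsilon_i}{1+\epsilon_{i-1}},
$$
and $|\epsilon_i-\epsilon_{i-1}|\le2\beta$. Given $d_1,\dots,d_{i-1}$, the probabilities $P_\pm$ of $d_i=\pm1$ therefore lie between $(1-3\beta)v_i$ and $(1+3\beta)v_i$.

We use the potential $g(p)=e^{-A\sqrt p}$. The square root compensates for the slow movement near $0$; a related rescaling appears in [18]. Suppose $0<p_i\le3/4$, and let $a=A/(2K\sqrt{p_i})\ge48\beta$. By concavity of the square root, a downward step multiplies $g$ by at least $e^a$, and an upward step by at least $e^{-a}$. The expected relative change of $g(p_i)$, given $d_1,\dots,d_{i-1}$, is thus at least
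$$
P_-(a+a^2/2)-P_+a\ \ge\ v_i(a^2/4-6\beta a)\ \ge\ \frac{v_ia^2}8\ \ge\ \frac{A^2}{128K^2}=:\lambda .
$$

Define
$$
Y_{i,t}=\big((1+\lambda)^{-t}g(p_{i,t})-g(3/4)\big)_+\in[0,1].
$$
Before $t^*$, the expectation of $Y_{i,t+1}$ given the past and $d_1,\dots,d_{i-1}$ is at least $Y_{i,t}$. For $p_{i,t}\le3/4$ this follows from Jensen's inequality, and otherwise $Y_{i,t}=0$. Integrating out $d_k,\dots,d_1$ in this order shows that $\prod_{i\le k}(1-Y_{i,t})$, stopped at $t^*$, is a supermartingale.

Let $N=\lceil2A/\lambda\rceil\le257K^2/A$. Since $(1+\lambda)^{-N}\le e^{-A}\le g(3/4)$, the product equals $1$ at time $N$ if $t^*>N$. For large $n$ we have $Y_{i,0}\ge\frac12e^{-A/\sqrt2}\ge\frac12n^{-1/5}$. Therefore
$$
\Pr(t^*>N)\le(1-\tfrac12n^{-1/5})^k=o(1).
$$

It remains to see why the process stops. Up to time $\min\{t^*,N\}$, write $p_{i,t}-1/2$ as a martingale $B_{i,t}$ plus its accumulated drift. By Lemma 3, the latter lies between $0$ and $N\beta/(2K)\le1/8$. The submartingale $\sum_iB_{i,t}^2$ has expectation at most $nN/K^2$. By Doob's inequality it stays below $n/32$, except with probability $O(1/A)$. In that case
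$$
V_t=\frac n4-\sum_i(p_{i,t}-1/2)^2\ge\frac n4-\frac{2n}{32}-\frac{2n}{64}>\frac n8 .
$$
So w.h.p. some frequency is $0$ at time $t^*\le N$. The probability of sampling the optimum by then is at most $2Ne^{-n/8}=o(1)$.

*Proof of (b).* By (4), $\Gamma=O(K)$. In every iteration,
$$
\mathrm E(X_{t+1}-X_t)^2=2V_t/K^2\le2X_t/K^2. \tag{7}
$$
Call an iteration a *leap* if $X_t\ge\sqrt n$ and $X_{t+1}<X_t/2$. By (7) and Markov's inequality, a leap has probability at most $8/(K^2\sqrt n)$. So w.h.p. there is none in the first $K\Gamma$ iterations.

Let $n_j=4^{-j}n/2$, and let $j^*$ be the last index with $n_j\ge\sqrt n$. Let $t_j$ be the first time with $X_t\le n_j$. In the absence of leaps, $X_{t_j}\in[n_j/2,n_j]$ whenever $j\le j^*$ and $t_j\le K\Gamma$.

Start from such a state, and stop when $X$ leaves $(n_j/4,2n_j]$. By Lemma 3, the expected decrease of $X$ per iteration lies between $0$ and $4C_1n_j/(K\tau(2n_j))$. Within
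$$
N_j=\frac{K\tau(2n_j)}{32C_1}
$$
iterations, these expected decreases sum to at most $n_j/8$. Leaving the interval in that time thus requires a martingale deviation of at least $n_j/8$. By (7) and Kolmogorov's inequality, this has probability at most $256N_j/(K^2n_j)=O(n^{-1/2})$. A union bound over $j\le j^*$ shows that w.h.p.
$$
t_{j^*+1}\ge\min\Big\{K\Gamma,\ \sum_{j\le j^*}N_j\Big\}.
$$

By (2) and (4), $\Gamma=O\big(\sum_{0\le j\le\log_4n}\tau(2n_j)\big)$. The indices $j\le j^*$ make up a constant fraction of the indices in this sum, and each later term is at most six times each earlier one. Hence $\sum_{j\le j^*}N_j=\Omega(K\Gamma)$.

Before $t_{j^*+1}$ we have $X_t\ge\sqrt n/4$, so each offspring is optimal with probability at most $e^{-\sqrt n/4}$. A union bound over $e^{\sqrt n/5}$ iterations finishes the proof. ∎

### 3.2 Monotone Functions

From now on, expectations over one iteration are also conditional on the current function $f$.

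We begin with two Poincaré inequalities for product distributions. Inequalities of the second type are due to Talagrand [19] and to Bobkov and Götze [1]. We include the standard interpolation proof in order to have the exact form we need.

**Lemma 5.** For every $g\colon\{0,1\}^n\to\mathbb R$ and $x$ sampled from $p$,
$$
\mathrm E|g-\mathrm Eg|\le2\sum_iv_i\,\mathrm E|\partial_ig|\qquad\text{and}\qquad \mathrm E|g-\mathrm Eg|\le2\,\mathrm E\Big(\sum_iv_i(\partial_ig)^2\Big)^{1/2}.
$$

*Proof.* Extend $\xi=\operatorname{sgn}(g-\mathrm Eg)$ multilinearly to $[0,1]^n$, so that $\partial_i\xi$ becomes a partial derivative. Let $\pi^s=sx+(1-s)p$. Since $\partial_i\xi(\pi^s)$ does not depend on $x_i$,
$$
\begin{aligned}
\mathrm E|g-\mathrm Eg|=\mathrm E\big[g(x)(\xi(x)-\xi(p))\big]
&=\int_0^1\sum_i\mathrm E\big[g(x)(x_i-p_i)\,\partial_i\xi(\pi^s)\big]\,ds\\
&=\int_0^1\mathrm E\sum_iv_i\,\partial_ig(x)\,\partial_i\xi(\pi^s)\,ds .
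\end{aligned}
$$
The first claim follows from $|\partial_i\xi|\le2$.

For any $\pi\in[0,1]^n$, Bessel's inequality for the product distribution with frequencies $\pi$ gives $\sum_i\pi_i(1-\pi_i)(\partial_i\xi(\pi))^2\le1$. By concavity, $\pi^s_i(1-\pi^s_i)\ge(1-s)v_i$. Hence $\sum_iv_i(\partial_i\xi(\pi^s))^2\le1/(1-s)$. The second claim follows from Cauchy–Schwarz and $\int_0^1(1-s)^{-1/2}ds=2$. ∎

Selection makes the coordinates of $d$ dependent, but only through one common sign. This is enough to control exponential moments.

**Lemma 6.** If $a\in[-1,1]^n$ and $Q=\sum_iv_ia_i^2\le1/2$, then $\mathrm Ee^{\langle a,d\rangle}\le1+\langle a,\delta\rangle+8Q$.

*Proof.* We use $e^s\le1+s+2(\cosh s-1)$. Since $d=\pm(x-y)$ and $x-y$ is symmetric,
$$
\mathrm E\cosh\langle a,d\rangle=\mathrm Ee^{\langle a,x-y\rangle}=\prod_i\big(1+2v_i(\cosh a_i-1)\big)\le e^{2Q}\le1+4Q. \qquad∎
$$

To describe the drift, let
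$$
G(s)=\mathrm E\operatorname{sgn}(s+Z-W')\qquad\text{and}\qquad h(x)=G(f(x)).
$$
Thus $h(x)$ is the advantage of $x$ against a random opponent. The function $G$ is nondecreasing, and $\mathrm Eh=0$.

**Lemma 7.** Let $f$ be nondecreasing. Then $\delta_i=2v_i\,\mathrm E\partial_ih\ge0$. If moreover $\mu$ is a median of $f(x)$ and $\Pr(|f(x)-\mu|\le r)<1/2$, then
$$
\Delta\ge\mathrm E|h|\ge q(r)/4 .
$$

*Proof.* Exchangeability and $\mathrm Eh=0$ give
$$
\delta_i=\mathrm E[(x_i-y_i)\operatorname{sgn}(W-W')]=2\,\mathrm E[(x_i-p_i)h(x)]=2v_i\,\mathrm E\partial_ih .
$$
Since $h$ is nondecreasing, Lemma 5 yields $\Delta\ge\mathrm E|h|$.

One of the sets $\{f>\mu+r\}$ and $\{f<\mu-r\}$ has probability at least $1/4$. Call it $B$, and assume it is the first; the other case is symmetric. Consider
$$
\mathrm E[h\mathbf 1_B]=\mathrm E[\operatorname{sgn}(W-W')\mathbf 1_B(x)].
$$
The pairs with $x,y\in B$ cancel. The pairs with $x\in B$ and $y\notin B$ have $f(x)>f(y)$, so their expected sign is nonnegative. Those with $f(y)\le\mu$ have total probability at least $1/8$, and their expected sign is at least $q(r)$ by Lemma 2(a). Hence $\mathrm E|h|\ge2\,\mathrm E[h\mathbf 1_B]\ge q(r)/4$. ∎

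The next lemma is the central step. It trades the signal $\kappa$ that every position receives against the total drift $\Delta$.

**Lemma 8.** Let $f\in\mathcal M_L$ and $\kappa=\kappa_1(W)$. For every frequency vector, $\delta_i\ge2v_i\kappa$ for all $i$, and
$$
\kappa+\frac\Delta u\ \ge\ \frac1{56\,\tau(u)}\qquad\text{for all }u\ge1 .
$$

*Proof.* Let $W_b=f(x^{i\to b})+Z$ and $W_b'=f(y^{i\to b})+Z'$. Conditioning on $x_i$ and $y_i$ gives $\delta_i=2v_i\,\mathrm E\operatorname{sgn}(W_1-W_0')$. Since all gains are at least $1$,
$$
W_1-W_0'\ge1+W_0-W_0'\qquad\text{and}\qquad W_1-W_0'\ge1+W_1-W_1' .
$$
By Lemma 2(a), $\delta_i\ge2v_i\max\{\kappa_1(W_0),\kappa_1(W_1)\}$. The distribution of $W$ is a mixture of those of $W_0$ and $W_1$, so Lemma 2(c) gives $\delta_i\ge2v_i\kappa$.

For the second claim, let $r=\rho(u)$. We may assume $\kappa<q(r)/(56r)$. By Lemma 2(d), the hypothesis of Lemma 7 then holds, and
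$$
\Delta\ge\mathrm E|h|\ge q(r)/4. \tag{8}
$$

If $L<\infty$, put $\omega(x)=G(f(x)+L)-G(f(x)-L)$. Then $0\le\partial_ih(x)\le\omega(x)$ for all $i$. By Lemma 2(b),
$$
\mathrm E\omega\le2\Pr(|W-W'|\le L)\le4\lceil2L\rceil\kappa\le12L\kappa .
$$
The second inequality of Lemma 5 and Cauchy–Schwarz now give
$$
(\mathrm E|h|)^2\le4\Big(\mathrm E\Big(\omega\sum_iv_i\partial_ih\Big)^{1/2}\Big)^2\le4\,\mathrm E\omega\cdot\frac\Delta2\le24L\kappa\Delta .
$$
With (8) and our assumption on $\kappa$, we obtain
$$
\Delta\ge\frac{q(r)^2}{384L\kappa}\ge\frac{q(r)\,r}{7L}.
$$
So for all $L\le\infty$ we have $\Delta\ge\frac17q(r)\max\{1,r/L\}$. By (3), the right side equals $u/(7\tau(u))$. ∎

A single frequency may receive almost no signal for a long time. We therefore track it together with the mean of all frequencies.

**Lemma 9.** On every objective in $\mathcal M_L$, the probability that some frequency ever drops to $1/4$ or below is at most $ne^{-\Omega(K/\tau)}$.

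*Proof.* Fix $i$, and let
$$
Y=p_i+\frac1{4n}\sum_jp_j,\qquad \nu=v_i+\frac V{16n^2}\le\frac12 .
$$
By the first claim of Lemma 8, $\delta_i+\Delta/(8n)\ge2v_i\kappa+V\kappa/(4n)\ge\nu\kappa$. Also $\Delta/(8n)\ge\nu\Delta/(4n)$. Adding these and applying the second claim with $u=n$ gives
$$
\delta_i+\frac\Delta{4n}\ge\frac\nu4\Big(\kappa+\frac\Delta n\Big)\ge\frac\nu{224\tau}.
$$

Let $\lambda=1/(3584\tau)$. We apply Lemma 6 with $a_j=-\lambda(\mathbf 1_{j=i}+1/(4n))$, for which $Q\le2\lambda^2\nu$. This yields
$$
\mathrm Ee^{-\lambda K(Y_{t+1}-Y_t)}\le1-\frac{\lambda\nu}{224\tau}+16\lambda^2\nu=1 .
$$
So $e^{-\lambda KY_t}$ is a nonnegative supermartingale. We have $Y_0=5/8$, while $p_{i,t}\le1/4$ implies $Y_t\le1/2$. By the maximal inequality, the probability that this ever happens is at most $e^{-\lambda K/8}$. A union bound over $i$ completes the proof. ∎

**Theorem 10.** There are absolute constants $c,C>0$ such that for every $L\in[1,\infty]$, every objective in $\mathcal M_L$, every noise distribution and every $K$,
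$$
\Pr(T>CK\Gamma)\le(n+1)\,e^{-cK/\tau}.
$$

*Proof.* Call a state *good* if all frequencies exceed $1/4$. Consider a good state with $X\ge1/2$, and let $u=\max\{X,1\}$. Then $V\ge X/4\ge u/8$, so $\Delta\ge2V\kappa\ge u\kappa/4$. Lemma 8 now gives $5\Delta/u\ge1/(56\tau(u))$, that is,
$$
\psi(X)\,\Delta\ge1/280. \tag{9}
$$

As in variable drift analysis, we use the concave potential $\Psi(s)=\int_0^s\psi$. By (4), $\tau(1)\le\Psi(n)=O(\Gamma)$. Put
$$
c_0=10^{-5},\qquad\eta=\frac{c_0}{\tau(1)\,\tau}\le c_0,\qquad b=\eta\,\psi(X_t)\le c_0 .
$$
By concavity,
$$
\eta K\big(\Psi(X_{t+1})-\Psi(X_t)\big)\le-b\sum_id_i .
$$
Since $\psi(X)\le\tau(1)$ and $X\psi(X)\le6\tau$, we also have $b^2V\le6c_0\eta$.

In a good state with $X\ge1/2$, Lemma 6 and (9) give
$$
\mathrm Ee^{-b\sum_id_i}\le1-\frac\eta{280}+48c_0\eta\le1-\frac\eta{560}.
$$
In a state with $X<1/2$, we have $\Pr(x\ne1^n)\le1/2$. Cauchy–Schwarz, Lemma 6 and $\Delta\ge0$ give
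$$
\mathrm E\big[e^{-b\sum_id_i}\,\mathbf 1_{x\ne1^n}\big]\le\Big(\frac{1+192c_0\eta}2\Big)^{1/2}\le1-\frac\eta{560}.
$$

Let $\mathcal E_t$ be the event that $T>t$ and the states at times $0,\dots,t-1$ are good. By the last two bounds, $\mathrm E[e^{\eta K\Psi(X_t)}\mathbf 1_{\mathcal E_t}]$ is multiplied by at most $1-\eta/560$ in every iteration. As $\Psi\ge0$,
$$
\Pr(\mathcal E_t)\le\exp\big(\eta K\Psi(n)-\eta t/560\big).
$$
For $t=\lceil1120K\Psi(n)\rceil=O(K\Gamma)$, this is at most $e^{-\eta K\tau(1)}=e^{-c_0K/\tau}$. Adding the probability from Lemma 9 proves the theorem. ∎

**Corollary 11.** With a suitable $K=\Theta(\tau\log n)$, the cGA optimizes every objective in $\mathcal M_L$ within $O(\tau\Gamma\log n)$ iterations w.h.p. If $\tau\le\exp(n^{1/3})$, then on the hard objective every choice of $K$ needs $\Omega(\tau\Gamma\log n)$ iterations w.h.p.

If $\Pr(|Z-\mu|\le\sigma)\ge1/2$ for some $\mu$, then
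$$
\tau=O(m+\sigma)\qquad\text{and}\qquad\Gamma=O(m+\sigma\log n).
$$
Both estimates are tight if in addition $Z$ has a density bounded by $O(1/\sigma)$.

*Proof.* The first two claims follow from Theorems 10 and 4, since under the stated condition $\tau\Gamma\ln n\le e^{\sqrt n/5}$ for large $n$.

The assumption on $Z$ gives $q(r)\ge1/4$ for $r>2\sigma$. By (2), $1/q(r)=O(1+\sigma/r)$ for all $r>0$. The density bound gives $q(r)=O(r/\sigma)$, and hence $1/q(r)=\Omega(1+\sigma/r)$. It remains to substitute these estimates into (1) and use $\ln m=\Theta(\log n)$. ∎

By Chebyshev's inequality, the upper estimates hold for all noise of variance $\sigma^2$. So the cGA scales gracefully on $\mathcal M_\infty$ for every family of noise distributions parametrized by variance. For Gaussian or Cauchy noise of scale $\sigma\ge n$, the orders of $\tau$ and $\Gamma$ do not depend on $L$. Within the range of Theorem 4, OneMax is then as hard for the cGA as any objective in $\mathcal M_\infty$.

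For the last row of the table in Section 1, suppose that $Z=0$ with probability $\varepsilon$. Then $q\ge\varepsilon^2$. If $Z$ is otherwise uniform on an interval of length at least $m/\varepsilon^2$, then also $q(m)\le3\varepsilon^2$. Hence $\tau$ and $\Gamma$ both have order $m/\varepsilon^2$.

The smart-restart scheme of Zheng and Doerr [20] turns Theorem 10 into a guarantee that requires no tuning.

**Corollary 12.** Run the cGA afresh with $K=2,4,8,\dots$, each time for $K^2$ iterations. On every objective in $\mathcal M_L$ and under every noise distribution, the optimum is sampled within $O(\tau^2\log^2n)$ iterations w.h.p.

*Proof.* Consider the first $K$ with $K\ge\max\{6C,2/c\}\,\tau\ln n$. By (4), $CK\Gamma\le K^2$, so this run succeeds with probability $1-O(1/n)$. The runs up to and including this one take $O(K^2)$ iterations. ∎

### 3.3 Functions with Neutral Bits

In the class $\mathcal U$, a position may have no influence on the fitness at most points. The first claim of Lemma 8 then fails, but the total drift can still be bounded.

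**Theorem 13.** There are absolute constants $c',C'>0$ such that for every objective in $\mathcal U$, every noise distribution and every $K$,
$$
\Pr\big(T>C'Kn/q(1)\big)\le(n+1)\,e^{-c'Kq(1)/n}.
$$
In particular, for noise of variance $\sigma^2$ and a suitable $K$, w.h.p. $T=O(n^2(1+\sigma^2)\log n)$.

*Proof.* Consider a good state with $\Pr(x=1^n)\le1/4$. We claim that
$$
\Delta\ge\Delta_0:=q(1)/1792 .
$$
Let $\mu$ be a median of $f(x)$. If $\Pr(|f(x)-\mu|\le1)<1/2$, the claim follows from Lemma 7. Otherwise the set $B=\{x\ne1^n:|f(x)-\mu|\le1\}$ has probability at least $1/4$. Every $x\in B$ has a zero whose flip gains at least $1$. Therefore
$$
\Delta=2\sum_ip_i\,\mathrm E[(1-x_i)\partial_ih(x)]\ge\tfrac12\,\mathrm E\big[\mathbf 1_B(x)\big(\operatorname{sgn}(1+W-W')-\operatorname{sgn}(W-W')\big)\big].
$$
The integrand is nonnegative, so we may restrict to $y\in B$. Given $x,y\in B$, the values $W$ and $W'$ are again independent and identically distributed. Lemma 2(a) and (d) then give
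$$
\Delta\ge\tfrac1{32}\,\mathrm E[\operatorname{sgn}(1+W-W')\mid x,y\in B]\ge\frac{q(1)}{32\cdot56}=\Delta_0 .
$$

Let $b=\Delta_0/(4n)$. In the states just considered, Lemma 6 gives $\mathrm Ee^{-b\sum_id_i}\le1-b\Delta_0/2$. If instead $\Pr(x=1^n)>1/4$, then by Cauchy–Schwarz and Lemma 6,
$$
\mathrm E\big[e^{-b\sum_id_i}\mathbf 1_{x\ne1^n}\big]\le\big(\tfrac34(1+2b\Delta_0)\big)^{1/2}\le1-b\Delta_0/2 .
$$
We argue as in the proof of Theorem 10, now with the process $e^{bKX_t}$. For $t=\lceil2Kn/\Delta_0\rceil$ this gives
$$
\Pr(\mathcal E_t)\le\exp(bKn/2-tb\Delta_0/2)\le e^{-K\Delta_0/8}.
$$

To keep the states good, we use the genetic drift argument of Doerr and Zheng [6]; see also [5]. By Lemma 7, each frequency is a submartingale with steps of size at most $1/K$. By the maximal form of Azuma's inequality, it drops to $1/4$ or below within $t$ iterations with probability at most $e^{-K^2/(32t)}=e^{-\Omega(Kq(1)/n)}$. A union bound proves the first statement.

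The second follows because $1/q(1)=O(1+\sigma)$, as in the proof of Corollary 11. ∎

## 4 Conclusions

The robustness of the cGA found in [10] needs neither the linear structure of OneMax nor the Gaussian shape of the noise. On monotone objectives, the worst-case optimization time is determined up to constant factors by the largest gain $L$ and by the collision probabilities $q(r)$ for $1\le r\le\sqrt{n\min\{n,L\}}$. The moments of the noise play no role.

Three questions remain open. First, for unbounded $L$ our lower bound uses a function that changes over time, and we have not shown that a fixed function attains it under every noise distribution. Second, we have no lower bound matching Theorem 13. Third, Theorem 4(a) relies on the absorption of a frequency at $0$. With frequency margins, smaller populations can succeed without noise [9], and it would be interesting to know how much noise they tolerate.
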